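# Active Learning of Smoothed Linear Predictors under Arbitrary Bounded Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning of linear classifiers gives exponential label savings under special unlabelled distributions, such as log-concave ones, and essentially none in the worst case. We show that the worst case is fragile. Let an adversary choose any distribution with bounded features and any linear predictor with $d$ weights, with binary, multiclass or structured outputs. Then randomly perturb the predictor's mean feature vector by a relative amount $\sigma$. With any fixed confidence, the weights of the perturbed predictor can be learned to accuracy $\gamma$ from $\tilde O(d^3\sigma^{-1}\ln^2\frac1\gamma)$ labels. The bound does not depend on the number of outputs, and the distribution enters only through the logarithm of a conditioning parameter. A variant with a higher power of $d$ runs in polynomial time, given a decoder. Under a Hölder margin condition, both variants reach classification error $\epsilon$ with a number of labels polylogarithmic in $1/\epsilon$. The factor $1/\sigma$ is necessary. Randomizing the weights instead of the mean feature vector can leave the label complexity exponential in $d$.

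## 1 Introduction

Two standard applications of active learning are text classification with halfspaces [TK01] and sequence tagging with linear models [SC08]. Zhang's report [Zha] starts from these examples and reduces active learning to confidence-rated prediction (see also [ZC14]). Its bounds are useful when a confidence-rated predictor rarely needs to abstain. The report verifies this for homogeneous halfspaces under isotropic log-concave distributions, and asks for further settings and for efficient algorithms.

Some restriction is unavoidable. If the data are uniform on a circle, a halfplane can hide an arc of mass $\epsilon$, and finding it takes $\Omega(1/\epsilon)$ queries [Das04]. The usual response is to restrict the distribution. Here we allow any bounded distribution and slightly randomize the target, in the spirit of smoothed analysis [ST04].

We perturb the target's *mean feature vector*. For a halfspace this is its vector of Chow parameters [Cho61], and for a tagger it is the vector of expected feature counts. We prove the following.

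- **Exponential savings under every bounded distribution.** The weights of a $\sigma$-smoothed linear predictor can be found to accuracy $\gamma$, with probability $1-\delta$, from $\tilde O(\frac{d^3}{\sigma\delta}\ln^2\frac1\gamma)$ labels. With $d^8$ in place of $d^3$, the algorithm runs in polynomial time given a decoder. Both versions tolerate adversarial label noise at a rate equal to $\gamma$ divided by a polynomial in the other parameters and $\ln\frac1\gamma$ (Theorem 2). Classification guarantees follow under a Hölder margin condition or for finite-precision features (Corollary 1).
- **Agnostic learning without log-concavity.** Under a linear margin condition, a smoothed target has a polynomial disagreement coefficient at all scales (Theorem 3). No lower bound on the density is needed.
- **Lower bounds.** The dependence on $\sigma$ is optimal up to logarithms. No bound polynomial in $d$ and $\ln\frac1\epsilon$ holds for uniformly random weights (Theorem 4).

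The main step is Theorem 1, a statement in convex geometry. Around a smoothed target, the expected worst-case loss of a set of predictors is at most a polynomial factor larger than their worst-case expected loss. Section 2 defines the model, Section 3 discusses earlier work, and Section 4 contains the results and proofs.

## 2 The Problem and the Model

### 2.1 Linear Predictors

Let $D$ be a distribution on $\mathcal X$, and let $\mathcal Y$ be a finite set of labels. We are given measurable features $b:\mathcal X\times\mathcal Y\to[-1,1]$ and $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ with $|\phi|\le1$, where $|\cdot|$ is the Euclidean norm. A vector $w\in\mathbb R^d$ defines
$$s_w(x,y)=b(x,y)+w\cdot\phi(x,y),\qquad h_w(x)\in\arg\max_y s_w(x,y).$$
Thus $b$ is a feature whose weight has been normalized to one. Halfspaces correspond to $\mathcal Y=\{\pm1\}$ and $s_w(x,y)=y(x_0+w\cdot x')$, where $x=(x_0,x')$. For a tagger, $\mathcal Y$ is the exponentially large set of tag sequences. A *decoder* is a procedure that computes $h_w(x)$, such as the Viterbi algorithm.

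Write
$$F_x(w)=\max_y s_w(x,y),\qquad F(w)=\mathbb E F_X(w),\qquad \ell(w;x,y)=F_x(w)-s_w(x,y).$$
The perceptron loss $\ell$ is nonnegative, convex and $2$-Lipschitz in $w$.

The margin $\mathrm{mar}_w(x)$ is the difference between the two largest scores. For $A\ge1$ and $\alpha\in(0,1]$, the *$(A,\alpha)$-margin condition* says that
$$\mathbb P(\mathrm{mar}_w(X)\le t)\le At^\alpha\quad\text{for all } w \text{ and all } t>0 .$$
For halfspaces this only bounds the mass of thin slabs from above. We assume it only where stated.

### 2.2 Smoothed Targets

A *labelling rule* is a conditional distribution of $Y$ given $X$. Its mean feature vector is $\mathbb E\phi(X,Y)$. The set $Z$ of all mean feature vectors is compact and convex. Its support function is $S_Z(w)=\mathbb E\max_y w\cdot\phi(X,y)$, so
$$|F-S_Z|\le1. \tag{1}$$
Directions orthogonal to the affine hull of $Z$ almost surely change no score difference, and can be removed. We therefore assume that $Z$ contains a ball $B(z_0,\varrho)$ with $\varrho\in(0,1]$.

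For $c$ in the interior of $Z$, (1) shows that $F(w)-c\cdot w$ attains its minimum. The minimizers are the subgradients at $c$ of the convex conjugate $F^*$, so the minimizer is unique for almost every $c$.

Consider the rules that always select a maximizer of $s_w$. Their mean feature vectors form a compact convex set whose support function is the directional derivative of $F$ at $w$. This set is therefore $\partial F(w)$, and the following definition makes sense.

**Definition 1.** Fix any $w_0\in\mathbb R^d$ and $\sigma\in(0,1]$, and let $c_0$ be the mean feature vector of $h_{w_0}$. Draw $\xi$ uniformly from $Z$, and put
$$c=(1-\sigma)c_0+\sigma\xi .$$
The *$\sigma$-smoothed target* is $w^*=\arg\min_w\{F(w)-c\cdot w\}$. The *clean oracle* is any labelling rule that selects a maximizer of $s_{w^*}$ and has mean feature vector $c$.

If ties have probability zero, the clean oracle is simply $h_{w^*}$, the linear predictor with mean feature vector $c$. The case $\sigma=1$ is an average-case model.

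From now on $Y$ denotes the clean label. Since $\ell(w^*;X,Y)=0$, the expected loss is
$$L(w):=\mathbb E\,\ell(w;X,Y)=F(w)-F(w^*)-c\cdot(w-w^*). \tag{2}$$
The perturbation changes few labels, apart from those on which $w_0$ was nearly undecided.

**Fact 1.** *For every $t>0$,*
$$\mathbb P(Y\ne h_{w_0}(X))\le \mathbb P(\mathrm{mar}_{w_0}(X)\le t)+2\sigma(1+|w_0|)/t .$$

*Proof.* The function $z\mapsto F(w_0)-z\cdot w_0+F^*(z)$ is convex and vanishes at $c_0$. By (1), it is at most $2+2|w_0|$ on $Z$. Its value at $c$ is $L(w_0)$, so $L(w_0)\le2\sigma(1+|w_0|)$. If $Y\neq h_{w_0}(X)$, then $\ell(w_0;X,Y)\ge\mathrm{mar}_{w_0}(X)$. Markov's inequality finishes the proof. ∎

### 2.3 Query and Noise Models

The learner sees a stream of independent draws from $D$ and decides immediately whether to query each one. It knows $\sigma$ and $\varrho$ and can evaluate the features. It does not know $D$, $Z$ or $w_0$.

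An oracle is *$\nu$-corrupted* if it is a labelling rule whose answer $\tilde Y$ can be coupled with the clean label so that $\mathbb P(\tilde Y\ne Y)\le\nu$ for $X\sim D$. The adversary may choose this rule after seeing $w^*$. Section 4.5 treats noise of arbitrary rate.

## 3 Existing Solutions

### 3.1 Restricting the Distribution

Margin-based and confidence-based algorithms learn homogeneous halfspaces with polynomially many labels in $d$ and $\ln\frac1\epsilon$ under log-concave distributions [BL13, ZC14, Zha]. There are extensions to $s$-concave distributions [BZ17, Sha26]. For Gaussian mixtures, [EYW12] gives polylogarithmic bounds whose exponent grows with $d$. Results for general smooth densities have constants that depend on the distribution and the target [Fri09, Han14]. The target-dependent bounds of [BHV10] are likewise not uniform.

### 3.2 Competitive and Average-Case Analysis

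Greedy algorithms compete with the best query strategy for a given distribution [Das04, GSS13, PZ23], but these guarantees do not say when the best strategy is cheap. Query by committee is efficient on average for nearly uniform data and priors [FSST97].

The closest average-case statement is due to Kumar, Singla, Yue and Chen [KSYC20]. They state a $\Theta(d\log n)$ query bound for a uniformly random cell in an arrangement of $n$ hyperplanes, under a general-position assumption. That setting has binary labels. Moreover, a global average does not control the neighbourhood of an adversarial target, which can have exponentially small weight. In our model that weight is $\sigma^d$.

### 3.3 Pros and Cons

These approaches give strong guarantees in their own settings, often with a better dependence on $d$ than ours. We know of no earlier absolute bound, polynomial in $d$ and polylogarithmic in the accuracy, that holds near every target under every bounded distribution. For larger output spaces, the guarantees of [KAH+19, LGLS23] use cost feedback and depend on disagreement coefficients or on margin and error-bound assumptions. Earlier smoothed analysis of linear classification, such as [BD02], perturbs the examples and studies running time.

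We borrow several ideas. Our query rule is a variant of the loss-weighting rule of [BDL09], restricted to labels that some surviving predictor considers optimal. The quantity in Theorem 1 is related to their generalized disagreement coefficient. Lemma 1 is a functional form of McMullen's rolling theorem [McM74, SW90], proved by the contact-set argument of Monge–Ampère theory. The function in Lemma 2 is constructed in the same way as the entropic barrier of [BE15].

## 4 Smoothed Active Learning

### 4.1 Two Lemmas from Convex Geometry

We use two published facts.

**Fact 2** ([RT77, Fig17]). *For convex $f,g:\mathbb R^d\to\mathbb R$ and compact $E$,*
$$\mathrm{vol}(\partial(f+g)(E))\ge\mathrm{vol}(\partial f(E))+\mathrm{vol}(\partial g(E)),$$
*where $\partial f(E)=\bigcup_{v\in E}\partial f(v)$.*

**Fact 3** ([LV07]). *Marginals of log-concave distributions are log-concave. A real log-concave variable $\zeta$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(\zeta\ge0)\ge1/e$ and $\mathbb P(|\zeta|>t)\le e^{1-t}$.*

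The tail bound gives an absolute constant $C_0\ge1$ such that $\ln\mathbb Ee^{r\zeta}\le C_0r^2$ for $|r|\le\frac12$. For differentiable $G$, write
$$D_G(w,v)=G(w)-G(v)-\nabla G(v)\cdot(w-v).$$
The first lemma says that, around a smoothed target, the loss is at least a fixed fraction as curved as any convex function chosen in advance.

**Lemma 1.** *Let $G:\mathbb R^d\to\mathbb R$ be convex and differentiable, with all gradients in $Z$. Let $\beta\in(0,1)$ and $\lambda=\sigma\beta/d$. With probability at least $1-\beta$ over the perturbation,*
$$L(w)\ge\lambda D_G(w,w^*)\quad\text{for all }w .$$

*Proof.* The vector $c$ is uniform on $Z_\sigma=(1-\sigma)c_0+\sigma Z$. Let $\mathcal A$ be a compact convex subset of the interior of
$$\mathcal A_0=(1-\sigma)c_0+(\sigma-\lambda)Z\subseteq(1-\lambda)Z .$$
Put $H=F-\lambda G$. We have $G\le G(0)+S_Z$, so (1) gives $H\ge(1-\lambda)S_Z-\text{const}$. Hence $H(w)-z\cdot w\to\infty$ as $|w|\to\infty$, uniformly over $z\in\mathcal A$. Let $m(z)$ be the minimum of this function. Let $E$ be the set of all its minimizers as $z$ ranges over $\mathcal A$. The set $E$ is compact.

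Define the convex function
$$\Gamma(w)=\max_{z\in\mathcal A}\{z\cdot w+m(z)\}.$$
Then $\Gamma\le H$, with equality on $E$. All subgradients of $\Gamma$ lie in $\mathcal A$. Each $z\in\mathcal A$ is a subgradient at the corresponding minimizer, so $\partial\Gamma(E)=\mathcal A$.

Let $P=\partial(\Gamma+\lambda G)(E)$. Then $P\subseteq\mathcal A+\lambda Z\subseteq Z_\sigma$, and Fact 2 gives $\mathrm{vol}(P)\ge\mathrm{vol}(\mathcal A)$.

Suppose $c\in P$. Then $c=z+\lambda\nabla G(v)$ for some $v\in E$ and $z\in\partial\Gamma(v)$. For every $w$,
$$F(w)\ge\Gamma(w)+\lambda G(w)\ge F(v)+c\cdot(w-v)+\lambda D_G(w,v).$$
Thus $v$ minimizes $F(w)-c\cdot w$, so $v=w^*$ almost surely, and (2) gives the claimed inequality. Letting $\mathcal A$ exhaust the interior of $\mathcal A_0$, we see that the inequality holds with probability at least
$$\mathrm{vol}(\mathcal A_0)/\mathrm{vol}(Z_\sigma)=(1-\lambda/\sigma)^d\ge1-\beta.\qquad∎$$

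We apply Lemma 1 to a smoothed version of $F$ itself. The smoothing adapts to the local shape of $F$, which may differ arbitrarily between directions.

**Lemma 2.** *For every $T>0$ there is a convex differentiable $G$, with all gradients in $Z$, that has the following property. For every $v\in\mathbb R^d$ there are a norm $\|\cdot\|$ and a random vector $W$ with mean $v$ such that:*

1. *$\mathbb EF(W)\le F(v)+dT$.*
2. *$f(v+u)\le5\,\mathbb Ef(W)$ for every convex $f:\mathbb R^d\to[0,\infty)$ and every $\|u\|\le\frac16$.*
3. *$D_G(v+u,v)\ge T/(144C_0K^2)$ whenever $K\ge1$ and $\|u\|\ge\frac1{6K}$.*

*Proof.* Define
$$\Lambda(z)=T\ln\int e^{(z\cdot w-F(w))/T}\,dw,\qquad G(v)=\sup_z\{z\cdot v-\Lambda(z)\}.$$
By (1), $\Lambda$ is finite exactly on the interior of $Z$. It is smooth and strictly convex there, and by Fatou's lemma it tends to infinity at the boundary. The supremum is therefore attained at a unique interior point $z$. It follows that $G$ is differentiable, with $\nabla G(v)=z$ and $\nabla\Lambda(z)=v$.

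Let $U(w)=(F(w)-z\cdot w)/T$, shifted by a constant so that $\min U=0$. Let $W$ have density proportional to $e^{-U}$. It is log-concave with mean $\nabla\Lambda(z)=v$. Let $\Sigma$ be its covariance matrix, and set $\|u\|=|\Sigma^{-1/2}u|$.

*Part 1.* Let $U(\bar w)=0$ and $r\in(0,1)$. Convexity gives $U(\bar w+r(w-\bar w))\le rU(w)$. A change of variables then yields
$$\int e^{-rU}\le r^{-d}\int e^{-U}.$$
By Jensen's inequality, $(1-r)\mathbb EU(W)\le d\ln\frac1r$. Letting $r\uparrow1$ gives the standard bound $\mathbb EU(W)\le d$. Since $\mathbb EW=v$,
$$\mathbb EF(W)-F(v)=T(\mathbb EU(W)-U(v))\le dT.$$

*Part 2.* By convexity, $f\ge f(v+u)$ on a closed halfspace whose boundary contains $v+u$. This boundary is at most $\frac16$ of a standard deviation from the mean. By Fact 3, the halfspace has probability at least $\frac1e-\frac16>\frac15$. The claim follows because $f\ge0$.

*Part 3.* Put $g=\Sigma^{-1}u/\|u\|$. Then $g\cdot u=\|u\|$, and $\zeta=g\cdot(W-v)$ has mean $0$ and variance $1$. Using $z+Trg$ in the supremum that defines $G(v+u)$ gives
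$$D_G(v+u,v)\ge T\left(r\|u\|-\ln\mathbb Ee^{r\zeta}\right)\ge T\left(\frac r{6K}-C_0r^2\right)$$
for $0\le r\le\frac12$. Take $r=1/(12C_0K)$. ∎

### 4.2 The Loss around a Smoothed Target

For $t>0$ and $K\ge1$, define
$$\Psi(t,K)=\mathbb E_{X,Y}\Big[\sup_{L(w)\le t,\ |k|\le K}\ell\big(w^*+k(w-w^*);X,Y\big)\Big].$$
The supremum runs over all predictors with loss at most $t$, together with their dilations and reflections about $w^*$. It is taken separately for each example.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $t>0$, $K\ge1$ and $\beta\in(0,1)$. With probability at least $1-\beta$ over the perturbation,*
$$\Psi(t,K)\le\frac{Cd^2K^2}{\sigma\beta}\,t .$$

*Proof.* Let $\lambda=\sigma\beta/d$ and $T=288C_0K^2t/\lambda$. The function $G$ of Lemma 2 does not depend on the perturbation, so Lemma 1 applies to it. Assume the conclusion of Lemma 1, and take the norm and the vector $W$ associated with $v=w^*$.

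If $L(w)\le t$, then
$$D_G(w,w^*)\le t/\lambda<T/(144C_0K^2).$$
Part 3 of Lemma 2 gives $\|w-w^*\|<\frac1{6K}$. Every point in the supremum defining $\Psi$ is thus within $\frac16$ of $w^*$ in this norm. Apply Part 2 to $f=\ell(\cdot;X,Y)$, take expectations, and use (2) and Part 1:
$$\Psi(t,K)\le5\,\mathbb EL(W)=5\big(\mathbb EF(W)-F(w^*)\big)\le5dT .$$
This is the claim with $C=1440C_0$. ∎

Small loss also implies closeness to $w^*$. From now on, fix $\delta\in(0,\frac12]$ and let
$$R=\frac{16d}{\sigma\delta\varrho}.$$

**Lemma 3.** *With probability at least $1-\delta/4$, we have $|w^*|\le R$ and*
$$L(w)\ge\frac{|w-w^*|^2}{12R^2}\quad\text{for all }|w|\le2R .$$

*Proof.* Put $r=\delta/(8d)$. With probability $(1-r)^d\ge1-\delta/8$, the vector $\xi$ lies in $rz_0+(1-r)Z$. In that case $B(c,\sigma r\varrho)\subseteq Z$, and (1) gives
$$\sigma r\varrho|w^*|-1\le F(w^*)-c\cdot w^*\le F(0)\le1 .$$
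Hence $|w^*|\le R$.

Now apply Lemma 1 with $\beta=\delta/8$ to
$$G(w)=z_0\cdot w+\varrho\sqrt{R^2+|w|^2}.$$
Its gradients lie in $B(z_0,\varrho)$. On $B(0,2R)$ its Hessian is at least $\frac{\varrho}{12R}I$. The resulting coefficient of $|w-w^*|^2$ is $\frac{\sigma\delta}{8d}\cdot\frac{\varrho}{24R}=\frac1{12R^2}$. ∎

### 4.3 Confidence-Rated Prediction

Let the candidate set $V\subset\mathbb R^d$ be a convex body. Call a label *plausible* for $x$ if it maximizes $s_v(x,\cdot)$ for some $v\in V$. Define the uncertainty of $x$ as
$$a_V(x)=\max\{\ell(w;x,y):w\in V,\ y\text{ plausible for }x\}.$$
By the Lipschitz property, $a_V\le2\operatorname{diam}V$. Call a pair $(a,\Delta)$ *valid for $V$* if
$$\operatorname{diam}V\le\Delta\le2d^2\operatorname{diam}V\qquad\text{and}\qquad a_V\le a\le2\Delta .$$
A valid pair defines a confidence-rated predictor that abstains with probability $a(x)/(2\Delta)$ and otherwise follows a fixed member of $V$. As in [Zha], the predictor is randomized and may answer inside the disagreement region. We use two pairs.

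**The exact pair.** Take $a=a_V$ and $\Delta=\operatorname{diam}V$.

**The committee pair.** Let $B=B(0,1)$. Given a separation oracle and inner and outer radii for $V$, the algorithm of [GLS88, Theorem 4.6.1] finds a point $m$ and a matrix $M$ with
$$m+\tfrac1{\sqrt d(d+1)}MB\ \subseteq\ V\ \subseteq\ m+MB .$$
Its running time is polynomial in $d$ and the logarithms of the radii. Let $M_j$ be the columns of $M$, and let $m_j^\pm=m\pm3\sqrt d\,M_j$. Take $\Delta=2\|M\|_F$ and
$$a(x)=\min\Big\{2\Delta,\ 2\sum_{j=1}^d\big[F_x(m_j^+)+F_x(m_j^-)-2F_x(m)\big]\Big\}.$$
Evaluating $a(x)$ takes $2d+1$ decoder calls.

**Lemma 4.** *Both pairs are valid. Suppose $w^*\in V$ and $L\le t$ on $V$. Then $\mathbb Ea(X)\le2\Psi(t,3)$ for the exact pair, and $\mathbb Ea(X)\le4d\,\Psi(t,12d^2)$ for the committee pair.*

*Proof.* Let $y$ maximize $s_v(x,\cdot)$, and let $y'$ be any label. The affine function $\psi(w)=s_w(x,y')-s_w(x,y)$ satisfies $\psi(v)\le0$ and $\psi\ge-\ell(\cdot;x,y')$. Since $\psi(w)=2\psi(v)-\psi(2v-w)$,
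$$\ell(w;x,y)=\ell(w;x,y')+\psi(w)\le\ell(w;x,y')+\ell(2v-w;x,y'). \tag{3}$$

The exact pair is valid by definition. To bound its mean, use (3) with $y'=Y$. For $v,w\in V$, the point $2v-w$ is a convex combination of $w^*+3(v-w^*)$ and $w^*-3(w-w^*)$. Both terms on the right of (3) are therefore bounded by the supremum in $\Psi(t,3)$.

For the committee pair, the bounds on $\Delta$ follow from the ellipsoid inclusions and $\|M\|_{\rm op}\le\|M\|_F\le\sqrt d\|M\|_{\rm op}$. Now use (3) with $y'=h_m(x)$. Both $w$ and $2v-w$ lie in $m+3MB$, which is contained in the convex hull of the points $m_j^\pm$. Moreover,
$$\ell(m_j^+;x,y')+\ell(m_j^-;x,y')=F_x(m_j^+)+F_x(m_j^-)-2F_x(m).$$
By convexity and nonnegativity of $\ell$, each term on the right of (3) is at most the sum of these expressions over $j$. Thus $a\ge a_V$.

By (2), $F$ and $L$ have the same second differences. Hence
$$\mathbb Ea(X)\le2\sum_j\big(L(m_j^+)+L(m_j^-)\big).$$
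Each $m_j^\pm$ equals $m+k(w-m)$ for some $w\in V$, where $k=3d(d+1)\le6d^2$. It is therefore the midpoint of $w^*+2k(w-w^*)$ and $w^*+2(1-k)(m-w^*)$. Since $m\in V$, convexity gives $L(m_j^\pm)\le\Psi(t,12d^2)$. ∎

### 4.4 Active Learning via Confidence-Rated Prediction

Fix an accuracy $\gamma\in(0,\frac12]$. Let $q=2$ for the exact pair and $q=7$ for the committee pair. With $C$ from Theorem 1, set
$$p_0=\frac{\gamma}{384d^4R^2},\qquad J=\Big\lceil\log_2\frac{3R}{\gamma p_0}\Big\rceil,\qquad N=\frac{10^4Cd^qJ}{\sigma\delta},$$
$$\eta=\frac1{16N},\qquad n=\Big\lceil8N\Big(d\ln(16N)+\ln\frac{8J}\delta\Big)\Big\rceil .$$

> **Algorithm 1.** Start with $V=B(0,2R)$. Repeat the following for at most $J$ epochs.
>
> 1. Compute the pair $(a,\Delta)$ for $V$. If $\Delta\le\gamma$, stop.
> 2. Query each arriving $x$ with probability $a(x)/(2\Delta)$, until $n$ labelled examples $(x_i,y_i)$ have been collected.
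> 3. Replace $V$ by $V'=\{w\in V:\ell(w;x_i,y_i)\le\eta\,a(x_i)\text{ for all }i\}$.
>
> Return any $\hat w\in V$.

With clean labels and $w^*\in V$, convexity gives
$$V'\supseteq w^*+\eta(V-w^*). \tag{4}$$
So if $|w^*|\le R$, every candidate set contains $B(w^*,\eta^JR)$. If a candidate set becomes empty, or the ellipsoid computation fails with this inner radius, the algorithm returns $0$.

**Lemma 5.** *Suppose that an epoch starts with $w^*\in V$ and $t=\max_VL>0$, and that $\mathbb Ea(X)\le Nt$. With clean labels, $\max_{V'}L\le t/2$ with probability at least $1-\delta/(8J)$.*

*Proof.* The queried examples are independent, with density $a/\mathbb Ea$ relative to $D$. For $w\in V$, the variable
$$g_i(w)=\ell(w;x_i,y_i)/a(x_i)$$
lies in $[0,1]$ and has mean $L(w)/\mathbb Ea$.

Call $w\in V$ *bad* if $L(w)\ge t/4$ and $g_i(w)\le2\eta$ for all $i$. If $L(w)\ge t/4$, then $\mathbb Eg_i(w)\ge4\eta$, so $\mathbb P(g_i(w)>2\eta)\ge2\eta$. Each fixed point is therefore bad with probability at most $e^{-2\eta n}$. By Markov's inequality, the bad set has volume less than $\eta^d\,\mathrm{vol}(V)$, except with probability
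$$\eta^{-d}e^{-2\eta n}\le\delta/(8J).$$

Suppose that some $w\in V'$ has $L(w)>t/2$. We show that $w'=(1-\eta)w+\eta v$ is bad for every $v\in V$. These points form a set of volume $\eta^d\,\mathrm{vol}(V)$, so this completes the proof.

Convexity gives $g_i(w')\le2\eta$. To bound $L(w')$ from below, consider the affine function
$$\psi(u)=s_u(X,h_w(X))-s_u(X,Y).$$
It is at most $\ell(u;X,Y)$, with equality at $u=w$. Since $h_w(X)$ is plausible, $\psi(v)\ge-\ell(v;X,h_w(X))\ge-a(X)$. Hence
$$L(w')\ge\mathbb E\psi(w')\ge(1-\eta)L(w)-\eta\,\mathbb Ea(X)\ge\tfrac{15}{32}t-\tfrac1{16}t>\tfrac t4.\qquad∎$$

We can now state the main result.

**Theorem 2.** *In the setting of Section 2, let $D$ and $w_0$ be arbitrary, and let $w^*$ be the $\sigma$-smoothed target. Algorithm 1 makes at most*
$$Q=Jn=O\!\left(\frac{d^{\,q+1}J^2}{\sigma\delta}\ln\frac{dJ}{\sigma\delta}\right)$$
*label queries, where $J=O\big(\ln\frac d{\sigma\delta\varrho\gamma}\big)$. Suppose the oracle is clean, or $\nu$-corrupted with $\nu\le\delta p_0/(8Q)$. Then, with probability at least $1-\delta$ over the perturbation and the run:*

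1. *The output satisfies $|\hat w-w^*|\le\gamma$.*
2. *At most $8Q/(\delta p_0)$ unlabelled examples are read.*
3. *With the committee pair, the number of arithmetic operations, feature evaluations and decoder calls is polynomial in $d,1/\sigma,1/\delta,1/\varrho$ and $1/\gamma$.*

*Proof.* Let $K=3$ for the exact pair and $K=12d^2$ for the committee pair. Apply Theorem 1 with $\beta=\delta/(8J)$ at each level $t_j=6R\,2^{-j}$, for $0\le j<J$. Fix a perturbation for which all these bounds and Lemma 3 hold. This excludes probability at most $3\delta/8$.

First consider the clean oracle. By (4), $w^*$ always stays in $V$. Let $t=\max_VL$. Since $L$ is $2$-Lipschitz, $t\le6R$. Some point of $V$ is at distance at least $\frac12\operatorname{diam}V$ from $w^*$, so Lemma 3 gives
$$t\ge\frac{(\operatorname{diam}V)^2}{48R^2}\ge\frac{\Delta^2}{192d^4R^2}. \tag{5}$$

In any epoch that makes queries, $\Delta>\gamma$, and so $t>2\gamma p_0\ge6R\,2^{-J}$. Hence $t\le t_j<2t$ for some $j<J$. Lemma 4 and the bound on $\Psi(t_j,K)$ now give $\mathbb Ea(X)\le Nt$.

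By Lemma 5, every such epoch halves $t$, except with total probability $\delta/8$. If the algorithm stops in Step 1, then $\operatorname{diam}V\le\gamma$. If it completes $J$ successful epochs, then $t\le2\gamma p_0$, and the first inequality in (5) again gives $\operatorname{diam}V\le\gamma$. This proves Part 1 for clean labels.

Validity implies $\mathbb Ea(X)\ge t$. By (5), each example is therefore queried with probability
$$\frac{\mathbb Ea(X)}{2\Delta}\ge\frac{\Delta}{384d^4R^2}\ge p_0 . \tag{6}$$
The expected number of unlabelled examples is at most $Q/p_0$. By Markov's inequality, Part 2 fails with probability at most $\delta/8$.

For Part 3, a violated constraint $\ell(w;x_i,y_i)\le\eta a(x_i)$ is separated by the subgradient $\phi(x_i,h_w(x_i))-\phi(x_i,y_i)$. So $V$ has a separation oracle that uses at most $Q$ decoder calls. By (4), it has inner radius at least $\eta^JR$, and it lies in $B(0,2R)$. Every ellipsoid can thus be computed in polynomial time, and the centre of the last one serves as $\hat w$.

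Finally, couple a corrupted run with the clean run until their first differing answer. By (6), each query of the clean run has conditional density at most $1/p_0$ relative to $D$. The runs therefore differ with probability at most $Q\nu/p_0\le\delta/8$. The failure probabilities sum to at most $3\delta/4$. ∎

**Corollary 1.** *In the setting of Theorem 2, the following hold with probability at least $1-\delta$.*

1. *Under the $(A,\alpha)$-margin condition, let $\epsilon\in(0,1)$ and take $\gamma=\frac12(\epsilon/A)^{1/\alpha}$. Then $\mathbb P(h_{\hat w}(X)\ne Y)\le\epsilon$, and the label bound holds with*
$$J=O\Big(\ln\frac d{\sigma\delta\varrho}+\frac1\alpha\ln\frac A\epsilon\Big).$$
2. *Suppose instead that all values of $b$ and all coordinates of $\phi$ are multiples of $2^{-\tau}$, for an integer $\tau\ge1$. For a suitable $\gamma$, the label $h_{\hat w}(x)$ maximizes $s_{w^*}(x,\cdot)$ for every $x$, and the label bound holds with*
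$$J=O\Big(d(\tau+\ln d)+\ln\frac1{\sigma\delta\varrho}\Big).$$

*Proof.* Score differences are $2$-Lipschitz in $w$. So $h_{\hat w}(X)\ne Y$ implies $\mathrm{mar}_{w^*}(X)\le2\gamma$, which gives Part 1.

In Part 2, there are only finitely many hyperplanes on which two scores can tie. The normals of those through $w^*$ span $\mathbb R^d$. Otherwise $F$ would be affine along a short segment through $w^*$, contradicting uniqueness of the minimizer. Thus $w^*$ solves a nonsingular integer system with coefficients of magnitude at most $2^{\tau+1}$. By Cramer's rule, every nonzero score difference at $w^*$ is at least $2^{-\tau}/(d!\,2^{d(\tau+1)})$. Take $\gamma$ to be a quarter of this number. ∎

### 4.5 Agnostic Case

Let $\rho(w)=\mathbb P(h_w(X)\ne h_{w^*}(X))$. The disagreement coefficient of the target, over all scales, is
$$\theta=\sup_{r>0}\frac1r\,\mathbb P\big(\exists w:\ \rho(w)\le r,\ h_w(X)\ne h_{w^*}(X)\big).$$

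**Theorem 3.** *Under the $(A,1)$-margin condition, a $\sigma$-smoothed target satisfies*
$$\theta\le48AR^2=O\!\left(\frac{Ad^2}{(\sigma\delta\varrho)^2}\right)$$
*with probability at least $1-\delta/4$.*

*Proof.* Ties have probability zero, so $Y=h_{w^*}(X)$ almost surely. Hence $L(w)\le2|w-w^*|\rho(w)$.

Assume the conclusion of Lemma 3. By convexity, $L(w)/|w-w^*|$ is nondecreasing along rays from $w^*$. It follows that, for every $w$,
$$\rho(w)\ge\frac{\min(|w-w^*|,R)}{24R^2}.$$
If $r<1/(24R)$, every $w$ with $\rho(w)\le r$ is within $24R^2r$ of $w^*$. Such predictors can disagree with $h_{w^*}$ only where $\mathrm{mar}_{w^*}\le48R^2r$, and this set has mass at most $48AR^2r$. For larger $r$, the ratio defining $\theta$ is at most $24R$. ∎

Now take binary labels, and let the adversary choose any label distribution for which $h_{w^*}$ is best in class, with error $\nu$. Disagreement-based learning [DHM07], in the form of [Zha, Theorem 4], attains excess error $\epsilon$ with
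$$\tilde O\Big(\theta d\ln\frac1\epsilon\Big(\ln\frac1\epsilon+\frac{\nu^2}{\epsilon^2}\Big)\Big)$$
labels. The confidence-based algorithm of [Zha, Theorem 8] is no worse, up to logarithms. Theorem 3 makes these bounds polynomial in $d$, $A$, $1/\varrho$ and $1/\sigma$, for any noise rate. We do not claim computational efficiency in this case.

### 4.6 Lower Bounds

Let $X$ be uniform on the unit sphere in $\mathbb R^d$. Take $\mathcal Y=\{0,1\}$ and $s_w(x,y)=y(w\cdot x-1)$, so that $h_w$ is the indicator of a spherical cap.

**Theorem 4.** *The following hold for this problem, even if the learner may query any point of the sphere.*

1. *Let $d=2$ and $w_0=0$, and let $w^*$ be the $\sigma$-smoothed target. Estimating $w^*$ to accuracy $\frac12$ with probability $\frac78$ requires more than $1/(2\sigma)$ queries. The same holds for attaining classification error $\sigma/(4\pi)$.*
2. *Let $d\ge10$, and let $w^*$ instead be uniform in $B(0,2)$. Attaining classification error $4^{-d}$ with probability $\frac78$ requires more than $e^{d/8}/4$ queries.*

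*Proof.* In both cases the law of $w^*$ is rotation invariant. Suppose the target cap always has mass at most $p$. Compare a run that makes $k$ queries with the run in which every answer is $0$. The latter is independent of $w^*$, and the two runs differ with probability at most $kp$.

The caps of $w^*$ and $-w^*$ are disjoint. If their mass exceeds $\epsilon$, no classifier has error at most $\epsilon$ for both. The probability of attaining error $\epsilon$ is therefore at most
$$kp+\tfrac12+\mathbb P(\text{the target cap has mass at most }\epsilon). \tag{7}$$

*Part 1.* Here $Z=B(0,1/\pi)$, so $c$ is uniform in $B(0,\sigma/\pi)$. An arc of half-angle $\omega<\pi/2$ has mass $\omega/\pi$, and its mean feature vector has length $\sin\omega/\pi$. The target's mass thus lies between $|c|$ and $\sigma/2$. For $k\le1/(2\sigma)$ and $\epsilon=\sigma/(4\pi)$, the bound (7) is at most $\frac14+\frac12+\frac1{16}<\frac78$.

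Also, $|w^*|>1$ almost surely, so no estimate is within $\frac12$ of both $w^*$ and $-w^*$. Estimation therefore succeeds with probability at most $\frac34$.

*Part 2.* The target cap has mass at most $\mathbb P(X_1\ge\frac12)\le e^{-d/8}$ [Bal97]. With probability $1-(3/4)^d\ge\frac{15}{16}$, we have $|w^*|\ge\frac32$. The cap then has chordal radius at least $r=\sqrt{2/3}$. The sphere can be covered by at most $(1+2/r)^d<4^d$ caps of this radius, so the target cap has mass greater than $4^{-d}$. For $k\le e^{d/8}/4$, the bound (7) is again at most $\frac{13}{16}$. ∎

The distribution in Part 2 satisfies the $(O(\sqrt d),1)$-margin condition and has $\varrho=\Theta(1/\sqrt d)$. So on this one problem, at error $4^{-d}$, random weights require exponentially many labels, while a random mean feature vector requires only polynomially many by Corollary 1.

## 5 Conclusion and Open Questions

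A small random perturbation of the mean feature vector makes the weights of a linear predictor learnable from polylogarithmically many labels in the accuracy. This holds under every bounded distribution and for every finite output space. Several questions remain.

- Our classification guarantees need a margin condition or finite precision, although the margin constant and the grid size enter only through their logarithms. Can this requirement be removed for halfspaces?
- Theorem 3 needs a linear margin condition. Does a smoothed halfspace have a polynomial disagreement coefficient, or at least a polynomial value of the abstention ratio in [Zha, Theorem 8], under every bounded distribution?
- What is the optimal dependence on $d$, and can a polynomial-time algorithm attain it?
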